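\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Xn}{X^\natural}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Der}{\mathrm{D}}

\title{Exact Implicit Bias Without Identifiability:\\ An All-or-Nothing Law for the Initialization Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

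\begin{document}
\maketitle

\begin{abstract}
We determine how the test error of gradient flow in matrix sensing depends on the initialization rank $k$, for linear networks of any fixed depth with untied factors. The planted $d_1\times d_2$ matrix has fixed rank and singular values. It is observed through $m\gg d\log^8 d$ noiseless Gaussian measurements, where $d=\max(d_1,d_2)$, $d_2\gg1$ and $1\ll k\ll d_1$. The initialization is random, with hidden layers close to fixed multiples of isometries and a last layer of bounded Frobenius norm. Let $\rho=\lim kd_2/m$. If $\rho<1$, then with high probability the flow converges exactly to the planted matrix. This holds even when the network can represent every matrix, so that the data do not identify the planted one. If $\rho>1$, the trajectory is asymptotically orthogonal to the planted matrix at all times. It converges to an interpolant whose relative squared error is $\rho/(\rho-1)$ plus an explicit term left over from the initialization. Training is fast only in the second case, which yields a guarantee for a version of the restart heuristic of Eftekhari and Zygalakis.
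\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix sensing is a standard model for asking why overparametrized networks generalize \cite{gunasekar,arora}. One observes $b=\A(\Xn)\in\R^m$, where $\A$ is linear and $\Xn$ has low rank. One then writes the unknown as a product of factors and runs gradient flow on the training error, with no regularizer. When does this procedure return $\Xn$?

The known answers are of two kinds. If the initialization is very close to the origin, the trajectory comes close to $\Xn$, however large the model is \cite{lmz,ss,ssx}. This is a real selection among many interpolants, but the guarantee is approximate, and its error vanishes only as the initialization shrinks to zero. Eftekhari and Zygalakis \cite{ez} looked for an alternative to near-zero initialization, which suffers from vanishing gradients in deep models. They observed that the \emph{rank} of the initialization matters. They also proved exact recovery from low-rank initializations inside a capture neighborhood of the interpolants. Their theorem, like the exact recovery theorem of \cite{xdd}, assumes that $\A$ is injective on the matrices of that rank. In that case $\Xn$ is \emph{identifiable}: it is the only interpolant that the flow can reach.

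This leaves two questions. What is the test error as a function of the initialization rank? And can gradient flow, started at ordinary scale, select $\Xn$ \emph{exactly} when $\Xn$ is not identifiable? We answer both for networks whose factors are not tied to one another. Two consequences of our main theorem show what happens.

\begin{example}[\textsc{Identifiability is not the criterion}]\label{ex:main}
Fit $X=W_1W_2$, with $W_1\in\R^{d_1\times k}$ and $W_2\in\R^{k\times d_2}$, to Gaussian measurements of a matrix $\Xn$ with fixed rank and singular values. Let $n\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Take $d_1=n^2$, $d_2=k=n$ and $m=\lceil n^2\log^9n\rceil$. Draw all entries of both factors independently from $N(0,1/d_1)$. The network represents every $d_1\times d_2$ matrix, and the interpolants form an affine space of dimension $(1-o(1))n^3$. Nevertheless, with probability tending to one, gradient flow converges exactly to $\Xn$.
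\item Take $d_1=4n^2$, $d_2=n^2$, $k=n$ and $m=2n^3$. Start with one factor Gaussian with singular values near one, and the other Gaussian with Frobenius norm near $1/n$. If $W_1$ is the large factor, the flow recovers $\Xn$ exactly, with probability tending to one. If $W_2$ is the large factor, the squared error of the limit tends to $2\|\Xn\|_\F^2$, twice that of the zero matrix. The data, the architecture and the initialization rank are the same in the two runs.
\end{enumerate}
\end{example}

\subsection{Contributions}

In the setting of Assumption~\ref{ass:key} below, our finding can be summarized as follows.
\begin{quote}
\emph{If the last layer has too few parameters to fit the data by itself, gradient flow recovers $\Xn$ exactly. If it has enough, the flow learns nothing about $\Xn$.}
\end{quote}
Here is the statement for two layers. Theorem~\ref{thm:main} covers every depth and gives rates.

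\begin{thm}[\textsc{Main result, simplified}]\label{thm:simple}
Let $\Xn\in\R^{d_1\times d_2}$ have fixed rank and singular values, and let $\A$ be Gaussian. Put $d=\max(d_1,d_2)$. Suppose that $k,d_2\to\infty$, $k/d_1\to0$, $m/(d\log^8d)\to\infty$ and $kd_2/m\to\rho\in[0,\infty)$. Fix $\alpha>0$. Draw the entries of $W_1(0)$ from $N(0,\alpha^2/d_1)$ and those of $W_2(0)$ from $N(0,1/(dkd_2))$, all independently. If $\rho\neq1$, then with probability tending to one gradient flow converges, and its limit $X_\infty$ interpolates the data. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if $\rho<1$, then $X_\infty=\Xn$ with probability tending to one;
\item if $\rho>1$, then $\|X_\infty-\Xn\|_\F^2\to\frac{\rho}{\rho-1}\|\Xn\|_\F^2$ in probability.
\end{enumerate}
\end{thm}

\begin{itemize}[leftmargin=*]
\item The threshold compares $m$ with $kd_2$, whereas the network has $k(d_1+d_2)$ parameters. By Example~\ref{ex:main}(a), exact recovery can occur with polynomially fewer measurements than identifiability would require.
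\item No capture neighborhood, early stopping or vanishing initialization of the network is involved. The scale $\alpha$ is any constant, and neither $\alpha$ nor the depth moves the threshold.
\item As $k$ grows, the test error is first exactly zero. It is arbitrarily large just above $k=m/d_2$, and then decreases towards the error of the zero matrix.
\item In \cite{ez} it was noticed numerically that a rapid fall of the training error goes with a large test error. In our setting this becomes a theorem, and Section~\ref{sec:alg} turns it into a restart rule.
\end{itemize}

\section{Objective and Assumptions}\label{sec:setup}

We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Euclidean norm of a vector or of a tuple of matrices is $|\cdot|$, and $Y^+$ is the pseudoinverse of $Y$.

The planted matrix $\Xn\in\R^{d_1\times d_2}$ is deterministic, with rank $r\ge1$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The matrices $A_1,\dots,A_m$ have independent $N(0,1/m)$ entries, and
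\begin{equation}
\A(X)=[\langle A_1,X\rangle,\dots,\langle A_m,X\rangle]^\top,\qquad b=\A(\Xn).\tag{sense}
\end{equation}
A network of depth $L\ge2$ is a tuple $\theta=(W_1,\dots,W_L)$ with $W_1\in\R^{d_1\times k}$, $W_L\in\R^{k\times d_2}$, and $W_l\in\R^{k\times k}$ for $1<l<L$. We call $W_1,\dots,W_{L-1}$ the hidden layers. Put
\begin{equation}
X(\theta)=W_1\cdots W_L,\qquad G(\theta)=\tfrac12|\A(X(\theta))-b|^2.\tag{training error}
\end{equation}
All layers are trained by
\begin{equation}
\dot\theta(t)=-\nabla G(\theta(t)),\qquad\theta(0)=\theta_0,\tag{flow}\label{eq:flow}
\end{equation}
and we write $X(t)=X(\theta(t))$. The solution exists for all time, since its length on $[0,t]$ is at most $\sqrt{tG(\theta_0)}$. The initialization is
\begin{equation}
W_1(0)=\frac{\alpha}{\sqrt{d_1}}\Gamma_1,\qquad W_l(0)=\alpha I_k+\frac1d\Gamma_l\quad(1<l<L),\qquad W_L(0)=\frac{\beta_d}{\sqrt{kd_2}}\Gamma_L,\tag{init}\label{eq:init}
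\end{equation}
where $d=\max(d_1,d_2)$ and the $\Gamma_l$ are standard Gaussian matrices, independent of each other and of $\A$.

The number $k$ can equally be read as the \emph{initialization rank} of a wider network. Indeed, let $O_1,\dots,O_{L-1}$ have $k$ orthonormal columns each, and let $O_0,O_L$ be identity matrices. Then the layers $O_{l-1}W_l(t)O_l^\top$ solve the gradient flow of the wider network and have the same product $X(t)$. Our objective is to find the test error $\|X(\infty)-\Xn\|_\F^2$ as a function of $k$.

\section{Main Result}\label{sec:main}

We consider a sequence of problems with $d\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one over $\A$ and $\theta_0$.

\begin{assumption}\label{ass:key}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Fixed quantities). $L$, $\alpha>0$, $r$ and $\sigma_1,\dots,\sigma_r$ do not depend on $d$.
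\item (Last layer). $\beta_d\ge1/d$ and $\beta_d\to\beta\in[0,\infty)$.
\item (Dimensions). $k\to\infty$, $d_2\to\infty$, $k/d_1\to0$ and $m/(d\log^8d)\to\infty$.
\item (Initialization rank). $kd_2/m\to\rho\in[0,\infty]$.
\end{enumerate}
\end{assumption}

\begin{thm}[\textsc{All-or-nothing law, main result}]\label{thm:main}
Under Assumption~\ref{ass:key} there are $c,C>0$, depending only on $L,\alpha,\beta,\rho$ and $\sigma_1,\dots,\sigma_r$, such that the \eqref{eq:flow} started from \eqref{eq:init} behaves as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\rho<1$. W.h.p., $\theta(t)$ converges and
\begin{equation}\label{eq:exact}
\|X(t)-\Xn\|_\F\le d^Ce^{-ct}\qquad\text{for all }t\ge0 .
\end{equation}
On the other hand, for every fixed $t$,
\begin{equation}\label{eq:plateau}
2G(\theta(t))\ge(1-\rho)\|\Xn\|_\F^2-o_{\mathbb P}(1).
\end{equation}
\item Let $1<\rho\le\infty$. W.h.p., $\theta(t)$ converges and $G(\theta(t))\le Ce^{-ct}$ for all $t\ge0$. In probability, $\sup_{t\ge0}|\langle X(t),\Xn\rangle|\to0$ and
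\begin{equation}\label{eq:law}
\|X(\infty)-\Xn\|_\F^2\longrightarrow\frac{\|\Xn\|_\F^2}{1-1/\rho}+\Big(1-\frac1\rho\Big)\alpha^{2L-2}\beta^2 .
\end{equation}
\end{enumerate}
\end{thm}

Theorem~\ref{thm:simple} is the case $L=2$, $\beta_d=d^{-1/2}$. Example~\ref{ex:main}(a) has $\alpha=\beta=1$ and $\rho=0$. Example~\ref{ex:main}(b) has $\beta=0$, with $\rho=1/2$ for the problem as given and $\rho=2$ for its transpose.

\begin{remark}[\textsc{Proof outline}]
Within a bounded distance of $\theta_0$, every product $X(\theta)$ is an element of one fixed subspace of dimension $kd_2$ plus a matrix of bounded nuclear norm. If $\rho<1$, the measurements identify $\Xn$ within this set, so all wrong interpolants are far away.

The difficulty is to keep the flow in that set, because by \eqref{eq:plateau} it waits near saddle points for a time that diverges with $d$. We minimize out the last layer and show that what remains is uniformly close to a multiple of the loss of principal component analysis. This gives an approximate {\L}ojasiewicz inequality with dimension-free constants, which bounds the length of the trajectory up to time $C\log d$. A volume argument shows that by then the flow has passed all the saddles.

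If $\rho>1$, the last layer fits the data at a dimension-free rate. The residual disappears before the hidden layers have moved.
\end{remark}

\begin{remark}[\textsc{No identifiability}]
Suppose that $d_1\min(k-r,d_2)>m$, as in both parts of Example~\ref{ex:main}. Then $\ker\A$ contains a matrix $Y\ne0$ supported on $\min(k-r,d_2)$ columns. Every $\Xn+tY$ is an interpolant of rank at most $k$.

Nor does the conserved matrix $W_1^\top W_1-W_2W_2^\top$ of a two-layer network exclude these interpolants. Under \eqref{eq:init} it is w.h.p.\ positive definite, with spectral decomposition $\sum_ic_io_io_i^\top$. Given any $X=\sum_{i\le k}s_iu_iv_i^\top$ in singular value form, padded with zeros, choose $x_i\ge c_i$ with $x_i(x_i-c_i)=s_i^2$. Then $W_1=\sum_i\sqrt{x_i}\,u_io_i^\top$ and $W_2=\sum_i\sqrt{x_i-c_i}\,o_iv_i^\top$ have product $X$ and the same conserved matrix.
\end{remark}

\begin{remark}[\textsc{Nature of the failure}]
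In case (ii), no stopping time improves asymptotically on the zero matrix. The data are not at fault: since $m\gg rd$, nuclear norm minimization recovers $\Xn$ from them \cite{cp}.
\end{remark}

\begin{remark}[\textsc{Scope}]
The theorem concerns untied factors. It does not cover the tied factorization $UU^\top$ used in \cite{ez}, although $\Xn$ may be positive semidefinite. The constants are not explicit, and our proof gives no polynomial dependence on $r$. The conditions $\beta_d\ge1/d$ and the small noise in the middle layers give $\theta_0$ a density, so an exactly zero last layer is not covered. We make no claim about the limit at $\rho=1$, and we do not expect the power $\log^8d$ to be optimal.
\end{remark}

\section{Related Work}\label{sec:related}

Recovery from small initialization was proved for tied factors in \cite{lmz,ss}. For untied factors, the two closest results concern gradient descent at depth two. We recall them with their step size conditions omitted.

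\begin{thm}[\textsc{State of the art, simplified}]
Let $\A$ be Gaussian, and let $\Xn$ have spectral norm one and bounded condition number.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \cite{ssx} Suppose that $m\gtrsim r^2d$ and $k\ge r$, and that both factors start with Gaussian entries of scale $u_0$, below a suitable inverse power of the dimensions. Then, with high probability, some iterate is within $O(u_0^{3/5})$ of $\Xn$ in spectral norm.
\item \cite{xdd} Suppose that $m\gtrsim k^2rd$, up to logarithms, and that the random initialization is small and imbalanced. Then, with high probability, the iterates converge linearly to $\Xn$.
\end{enumerate}
\end{thm}

Result (a) does not need identifiability, but it is approximate. Result (b) is exact, but it rests on the restricted isometry property of order $2k+1$. Theorem~\ref{thm:main}(i) is exact without identifiability, at constant scale and at every depth. It replaces $k^2d$ by $kd_2$, with the sharp leading constant. In exchange, (a) and (b) treat discrete steps and allow $r$ to grow.

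For tied factors of extensive rank, Martin, Biroli and Bach \cite{mbb} conjecture that exact recovery begins at the smaller of an interpolation threshold and the number of degrees of freedom of the model. Zhang, Zhang and Luo \cite{zzl} show, for two-layer nonlinear networks, that branches of exact minimizers can become locally separated from the other interpolants while the model is still overparametrized. That is a local relative of the geometry used here. St\'ephanovitch and Stromme \cite{stst} prove that gradient descent fails when both factors start large and with full row rank.

Several of our ingredients are classical. The conservation law is from \cite{ach,dhl}, and its use for convergence under imbalance appears in \cite{min,xdd}. Initializations with a zero last layer appear in \cite{wwm,lora}. Minimizing out a linear block is the variable projection of Golub and Pereyra \cite{gp}. Negative curvature along an unused column goes back to Burer and Monteiro \cite{bm}. Comparing two trajectories to show that the stuck set is thin is an idea of Jin et al.\ \cite{jin}, and the geometric growth of successive waiting times was identified in \cite{du}. Part (ii) is an instance of lazy training \cite{cob}. Once laziness is established, \eqref{eq:law} is the risk of minimum-norm interpolation with uninformative features \cite{bhx,hmrt}. The main new content is part (i), which shows that laziness gives way to exact recovery as soon as $\rho<1$.

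\section{A Restart Rule for Matrix Sensing}\label{sec:alg}

The heuristic of \cite{ez} restarts training with a smaller rank and norm whenever the training error falls too quickly. By Theorem~\ref{thm:main}, speed is the right signal in our setting, and only the rank has to be reduced. One could of course choose $k$ from $m$ and $d_2$. The following rule shows that the training curve alone is enough.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1.} \emph{Input:} a starting rank $k$ and the parameters of \eqref{eq:init}.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Draw a fresh initialization of rank $k$ and run the \eqref{eq:flow} until time $t_0=2\alpha^{2-2L}$.
\item If $|\A(X(t_0))-b|^2<\frac34|b|^2$, replace $k$ by $\lfloor k/2\rfloor$ and return to step 1.
\item Otherwise continue the flow and output its limit.
\end{enumerate}
\end{minipage}}
\medskip

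\begin{cor}[\textsc{Restarting}]\label{cor:restart}
Suppose that the starting rank satisfies Assumption~\ref{ass:key} with $\beta=0$ and any $\rho<\infty$. Then w.h.p.\ Algorithm 1 restarts a bounded number of times and outputs exactly $\Xn$.
\end{cor}

\appendix

\section{Geometry Near the Initialization}\label{sec:geom}

Throughout, $D=kd_2$ and $d$ is large. Fix a matrix $\bar W\in\R^{d_1\times k}$ of rank $k$, independent of $\A$, and let $\bar P$ be the orthogonal projection onto its range. Similarly, $P_W$ projects onto the range of $W$, and $P^\perp=I-P$. For fixed $K,R\ge1$ define
\begin{align*}
\W&=\{W\in\R^{d_1\times k}:\ \sigma_{\min}(W)\ge\alpha/2,\ \|W-\bar W\|_\F\le R+1\},\\
\Omega_0&=\{\theta:\ \alpha/2\le\sigma_{\min}(W_l)\le\|W_l\|\le K\ (l<L),\ \|W_L\|_\F\le K,\ \|W_1-\bar W\|_\F\le R\},\\
\Omega&=\{\theta:\ \|W_l\|\le K+1\ (l<L),\ \|W_L\|_\F\le K+1,\ \|W_1-\bar W\|_\F\le R+1\}.
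\end{align*}
The set $\Omega$ is convex and contains every point within distance one of $\Omega_0$.

Constants may depend on the quantities listed in Theorem~\ref{thm:main} and, except in Lemma~\ref{lem:op}, on $K$. \emph{In this appendix they never depend on $R$.} The radius $R$ affects only how large $d$ must be and the sequence $\delta$ below. This allows us to choose $R$ last. All probability bounds are uniform in $\bar W$.

\begin{lem}[\textsc{Sensing operator}]\label{lem:op}
If $\rho<\infty$, then w.h.p.
\begin{equation}\label{eq:upper}
|\A(Y)|\le C\big(\|Y\|_\F+\sqrt{d/m}\,\|\bar P^\perp Y\|_*\big)\qquad\text{for all }Y\in\R^{d_1\times d_2}.
\end{equation}
If $\rho<1$ and $\mu=(1-\sqrt\rho)/2$, then w.h.p.
\begin{equation}\label{eq:lower}
|\A(Y)|\ge\mu\|Y\|_\F\qquad\text{for all }Y=WM-t\Xn,\quad W\in\W,\ M\in\R^{k\times d_2},\ t\in\R.
\end{equation}
\end{lem}

\begin{lem}[\textsc{Smoothness}]\label{lem:smooth}
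There is a constant $\Lambda\ge1$ such that, when \eqref{eq:upper} holds, the maps $X(\theta)$, $\A(X(\theta))$ and $G(\theta)$ and their first three derivatives are bounded by $\Lambda$ on $\Omega$, in the norms induced by the Euclidean norms.
\end{lem}

\begin{prop}[\textsc{Landscape}]\label{prop:land}
Let $\rho<1$, and let $\V$ be the set of the at most $2^r$ numbers $\frac12(1-D/m)\sum_{j\in J}\sigma_j^2$, where $J\subset\{1,\dots,r\}$. There are constants $c_0,G_*,\gamma\in(0,1)$ and $C$, and a deterministic sequence $0<\delta=o(\log^{-2}d)$, such that w.h.p.\ every $\theta\in\Omega_0$ satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $G(\theta)\le G_*$, then $|\nabla G(\theta)|^2\ge c_0G(\theta)$;
\item if $G(\theta)\ge G_*$ and $|\nabla G(\theta)|\le\gamma$, then $\lambda_{\min}(\nabla^2G(\theta))\le-\gamma$;
\item $\dist(G(\theta),\V)\le C(|\nabla G(\theta)|^2+\delta)$.
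\end{enumerate}
\end{prop}

We also use a standard consequence of an inequality $|\nabla G|^2\ge cG$. If it holds along the flow on $[T,t]$, then
\begin{equation}\label{eq:pl}
G(\theta(t))\le e^{-c(t-T)}G(\theta(T)),\qquad\int_T^t|\dot\theta|\le2\sqrt{G(\theta(T))/c}.
\end{equation}
Both bounds follow from $\dot G=-|\nabla G|^2$.

\section{Proofs for Appendix~\ref{sec:geom}}

\subsection{Proof of Lemma~\ref{lem:op}}

For a compact subset $\mathcal T$ of the Frobenius unit ball, let $w=\mathbb E\max_{Y\in\mathcal T}\langle\Gamma,Y\rangle$, where $\Gamma$ is standard Gaussian. The inequalities of Chevet and Gordon \cite{gordon,lt}, with Gaussian concentration, give
\[
\max_{\mathcal T}|\A(Y)|\le\frac{\sqrt m+w+\sqrt d}{\sqrt m},\qquad\min_{\mathcal T}|\A(Y)|\ge\frac{\sqrt{m-1}-w-\sqrt d}{\sqrt m}
\]
with probability at least $1-2e^{-d/2}$. The second bound requires $\mathcal T$ to lie in the unit sphere. Recall that $\mathbb E\|\Gamma\|\le2\sqrt d$.

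The unit ball of $\{Y:\bar PY=Y\}$ has $w\le\sqrt D$. The set $\{\|Y\|_\F\le1,\ \|Y\|_*\le\sqrt{m/d}\}$ has $w\le2\sqrt m$. Applying the first bound to these sets and writing $Y=\bar PY+\bar P^\perp Y$ proves \eqref{eq:upper}.

Now let $Y$ be as in \eqref{eq:lower}. We have $\bar P^\perp P_WY=\bar P^\perp(W-\bar W)W^+Y$, and $P_W^\perp Y$ has rank at most $r$. Therefore
\[
\|\bar P^\perp Y\|_*\le s\|Y\|_\F,\qquad s=2(R+1)/\alpha+\sqrt r.
\]
The unit matrices with this property have $w\le\sqrt D+2s\sqrt d$. The second bound then tends to $1-\sqrt\rho=2\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

A derivative of $X$ of order $0\le j\le3$, evaluated at unit directions, is a sum of at most $L^j$ products $Y_1\cdots Y_L$. Each $Y_l$ is either $W_l$ or a block of one of the directions. Hence $\|Y_l\|\le K+1$, $\|Y_L\|_\F\le K+1$ and $\|\bar P^\perp Y_1\|_\F\le R+1$. It follows that
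\[
\|Y_1\cdots Y_L\|_\F\le(K+1)^L,\qquad\|\bar P^\perp Y_1\cdots Y_L\|_*\le(R+1)(K+1)^{L-1}.
\]
Since $(R+1)\sqrt{d/m}\le1$ for large $d$, inequality \eqref{eq:upper} bounds the derivatives of $\A\circ X$. It also bounds $|b|$. The product rule gives the bounds for $G$. \qed

\subsection{Proof of Proposition~\ref{prop:land}}

Assume \eqref{eq:upper} and \eqref{eq:lower}. For $\theta\in\Omega_0$ write
\[
X=X(\theta),\quad E=X-\Xn,\quad y=\A(E),\quad S=\A^*(y),\quad P=P_{W_1},\quad H=W_2\cdots W_{L-1},\quad M=HW_L,
\]
with $H=I_k$ if $L=2$. Then $X=W_1M$ and $\|E\|_\F\le|y|/\mu$. The quantities $\|H^{-1}\|$ and $\|M\|_\F$ are bounded by a constant.

\paragraph{Part (a).}
Take $G_*$ so small that $\|E\|_\F\le\sigma_r/2$. Let $X_r$ be a rank-$r$ truncation of the singular value decomposition of $X$. Then $\|X_r^+\|\le2/\sigma_r$, and $\Pi=X_r^+X$ is the projection onto the row space of $X_r$. Let the direction $\zeta$ have first block $P^\perp EX_r^+W_1$, last block $(W_1H)^+E$, and all other blocks zero. Then $|\zeta|\le C|y|$ and $\Der X(\theta)[\zeta]=PE+P^\perp E\Pi$. The remainder is
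\[
Y:=E-\Der X(\theta)[\zeta]=-P^\perp\Xn(I-\Pi)=-(P^\perp\Xn)\,(\Xn)^+\,\big(\Xn(I-\Pi)\big).
\]
Here $\|P^\perp\Xn\|_\F\le\|E\|_\F$, and $\|\Xn(I-\Pi)\|_\F\le\|E\|_\F+\|X-X_r\|_\F\le2\|E\|_\F$. Thus $\|Y\|_*\le2\|E\|_\F^2/\sigma_r$, and \eqref{eq:upper} gives $|\A(Y)|\le C|y|^2$. Consequently
\[
C|y|\,|\nabla G|\ge\langle\nabla G,\zeta\rangle=\langle y,y-\A(Y)\rangle\ge|y|^2-C|y|^3.
\]
Decreasing $G_*$ proves (a).

\paragraph{Part (b).}
Since $\langle S,X\rangle=\langle\nabla_{W_L}G,W_L\rangle$, we have
\[
2G_*\le|y|^2=\langle S,X\rangle-\langle S,\Xn\rangle\le K\gamma+\|S\|\,\|\Xn\|_*.
\]
If $K\gamma\le G_*$, then $\|S\|\ge s_0:=G_*/\|\Xn\|_*$. Choose unit vectors $u,v$ with $u^\top Sv=-\|S\|$. As $M$ has $k$ rows, some unit vector $w$ has $|M^\top w|\le\|M\|_\F/\sqrt k$. Let $\zeta$ have first block $uw^\top$, last block $tH^{-1}wv^\top$ with $t>0$, and all other blocks zero. Then
\[
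X(\theta+\tau\zeta)=X+\tau\big(uw^\top M+tW_1wv^\top\big)+\tau^2t\,uv^\top.
\]
Applying \eqref{eq:upper} to the two rank-one matrices in the linear term gives
\[
\nabla^2G(\theta)[\zeta,\zeta]\le C(1/k+t^2)-2ts_0.
\]
With $t=s_0/C$ and $k$ large, the right side is at most $-s_0^2/(2C)$, while $|\zeta|$ is bounded. This proves (b) for small enough $\gamma$.

\paragraph{Part (c), step 1: minimizing out the last layer.}
For $W\in\W$ let
\[
g(W)=\min_{M'}\tfrac12|\A(WM')-b|^2,\qquad\varphi(W)=\min_{M'}\|WM'-\Xn\|_\F^2=\|P_W^\perp\Xn\|_\F^2 .
\]
Put $\varepsilon=(d/m)^{1/4}$, so that $\varepsilon=o(\log^{-2}d)$. We claim that w.h.p.
\begin{equation}\label{eq:reduced}
\sup_{W\in\W}\big|g(W)-\tfrac12(1-D/m)\varphi(W)\big|\le\delta:=C(R+1)\varepsilon .
\end{equation}

Fix $W$. The vectors $\A(WM')$ form a $D$-dimensional subspace of $\R^m$, and this subspace is independent of the Gaussian vector $\A(P_W^\perp\Xn)$. Hence $2g(W)$ has the law of $\varphi(W)\chi^2_{m-D}/m$. For $0<u\le1$,
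\[
\mathbb P\big(|\chi^2_{m-D}-(m-D)|\ge um\big)\le2e^{-u^2m/8}.
\]

The dual Sudakov inequality \cite{lt} says that a Euclidean unit ball can be covered by $\exp(C(\mathbb E\|\Gamma\|)^2/t^2)$ balls of radius $t$ in any norm $\|\cdot\|$, where $\Gamma$ is standard Gaussian. So $\W$ contains an $\varepsilon$-net in the spectral norm of size at most
\[
\exp\big(C(R+1)^2d/\varepsilon^2\big)=\exp\big(C(R+1)^2\varepsilon^2m\big).
\]
A union bound, with $u$ a large multiple of $(R+1)\varepsilon$, proves \eqref{eq:reduced} on the net.

The minimizers that define $g$ and $\varphi$ have bounded Frobenius norm; for $g$ this follows from \eqref{eq:lower}. Let $W,W'\in\W$ with $\|W-W'\|\le\varepsilon$, and let $\|M'\|_\F\le C$. Then $(W-W')M'$ has Frobenius norm at most $C\varepsilon$ and nuclear norm at most $2C(R+1)$. By \eqref{eq:upper}, both $\sqrt g$ and $\sqrt\varphi$ change by at most $C(\varepsilon+(R+1)\varepsilon^2)$ between $W$ and $W'$. Both functions are bounded, so \eqref{eq:reduced} holds on all of $\W$.

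\paragraph{Part (c), step 2: a small gradient forces a small commutator.}
Put $\tau=|\nabla G(\theta)|+\sqrt\delta$. We must show that $\dist(G(\theta),\V)\le C\tau^2$. As $0\in\V$ and $G\le\Lambda$, we may assume that $\tau$ is below a small constant.

Keep the middle layers of $\theta$ fixed and let the first layer be any $W\in\W$. By \eqref{eq:lower}, $G$ is then a strongly convex quadratic in the last layer, with modulus at least $\mu^2(\alpha/2)^{2L-2}$ and minimum $g(W)$. In particular,
\begin{equation}\label{eq:gap}
0\le G(\theta)-g(W_1)\le C\tau^2 .
\end{equation}

Let $\Sigma=\Xn(\Xn)^\top$ and let $\Xi=\Sigma P-P\Sigma$, which is skew-symmetric. We show that $\|\Xi\|_\F\le C\tau$. Suppose $\Xi\ne0$, and put $W'=\exp(\tau\Xi/\|\Xi\|_\F)W_1$. This matrix has the singular values of $W_1$, and $\|W'-W_1\|_\F\le K\tau\le1$, so $W'\in\W$.

Replace $W_1$ by $W'$ in $\theta$. The gradient at the new point has norm at most $C\tau$, so minimizing over the last layer moves that layer by at most $C\tau$. We obtain a point $\theta'$ with $G(\theta')=g(W')$ and $|\theta'-\theta|\le C\tau\le1$. By Taylor's theorem,
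\[
g(W')\ge G(\theta)-C\tau^2\ge g(W_1)-C\tau^2.
\]
Since $\delta\le\tau^2$ and $1-D/m\ge c$, \eqref{eq:reduced} yields $\varphi(W')\ge\varphi(W_1)-C\tau^2$.

On the other hand, $\varphi(W)=\tr\Sigma-\tr(\Sigma P_W)$. Along the rotation that defines $W'$, its first derivative at zero is $-\|\Xi\|_\F$, and its second derivative is at most $4\tr\Sigma$. Hence
\[
\varphi(W')\le\varphi(W_1)-\tau\|\Xi\|_\F+2\tau^2\tr\Sigma .
\]
Comparing the two bounds gives $\|\Xi\|_\F\le C\tau$.

\paragraph{Part (c), step 3: the values.}
Write $\Sigma=\sum_i\lambda_i\Pi_i$, with distinct eigenvalues $\lambda_i$ (including zero) and spectral projections $\Pi_i$. Then
\[
\|\Xi\|_\F^2=\sum_{i\ne j}(\lambda_i-\lambda_j)^2\|\Pi_iP\Pi_j\|_\F^2 .
\]
The eigenvalues $x$ of $\Pi_iP\Pi_i$ on the range of $\Pi_i$ lie in $[0,1]$, and
\[
\sum_xx(1-x)=\|\Pi_iP\Pi_i^\perp\|_\F^2\le C\tau^2 .
\]
Since $\dist(x,\{0,1\})\le2x(1-x)$, the number $\tr(\Pi_iP^\perp)$ is within $C\tau^2$ of an integer between $0$ and the rank of $\Pi_i$. So $\varphi(W_1)=\sum_i\lambda_i\tr(\Pi_iP^\perp)$ is within $C\tau^2$ of a sum $\sum_{j\in J}\sigma_j^2$. Together with \eqref{eq:reduced} and \eqref{eq:gap}, this proves (c). \qed

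\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsection{Exact recovery}

Let $\rho<1$, and let $N\le Ld^2$ be the number of parameters. Every coordinate of $\theta_0$ has standard deviation at least $d^{-2}$. We may therefore write
\[
\theta_0=\bar\theta+d^{-2}\xi,
\]
where $\xi\sim N(0,I_N)$ and $\bar\theta,\xi,\A$ are independent. Let $\U$ be the closed ball of radius $d^{-1/2}$ about $\bar\theta$. W.h.p.\ it contains $\theta_0$.

By Assumption~\ref{ass:key} and the usual bounds for Gaussian matrices, in probability,
\begin{equation}\label{eq:initfacts}
\max_{l<L}\|W_l(0)^\top W_l(0)-\alpha^2I\|\to0,\qquad\|W_L(0)\|\to0,\qquad\|W_L(0)\|_\F\to\beta .
\end{equation}
So w.h.p.\ every point of $\U$ satisfies
\begin{equation}\label{eq:regular}
\max_{l<L}\|W_l^\top W_l-\alpha^2I\|\le\frac{\alpha^2}{8L},\qquad\|W_L\|^2\le\frac{\alpha^2}{8L},\qquad\|W_L\|_\F\le\beta+1 .
\end{equation}
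This event depends only on $\bar\theta$. Fix such a $\bar\theta$ and take its first layer as $\bar W$. With $K$ and $R$ as chosen in Lemma~\ref{lem:near}, fix also an operator $\A$ for which the conclusions of Appendix~\ref{sec:geom} hold. Only $\xi$ is now random. Write $\theta_x(t)$ for the flow started at $x$.

\begin{lem}[\textsc{Short trajectories}]\label{lem:near}
There are constants $K,R,G_0,C_1$ with the following property. Let $T\le C'\log d$, where $C'$ is any fixed number and $d$ is large. For every $x\in\U$ we have $G(x)\le G_0$, the path $\theta_x$ stays in $\Omega_0$ on $[0,T]$, and
\begin{equation}\label{eq:length}
\int_{t_1}^{t_2}|\dot\theta_x|\le C_1\sqrt{G(\theta_x(t_1))-G(\theta_x(t_2))}+\sqrt\delta\,(t_2-t_1),\qquad0\le t_1\le t_2\le T.
\end{equation}
If in addition $G(\theta_x(T))\le G_*$, the path stays in $\Omega_0$ forever.
\end{lem}

\begin{lem}[\textsc{Leaving a plateau}]\label{lem:escape}
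There are constants $\Delta>0$ and $C_2\ge2$ with the following property. Let $\log d\le t\le C'\log d$, where $C'$ is any fixed number and $d$ is large. Then
\[
\mathcal S_t=\{x\in\U:\ G(\theta_x(C_2t))>G_*,\ \ G(\theta_x(t))-G(\theta_x(C_2t))\le\Delta\}
\]
satisfies $\mathbb P_\xi(\theta_0\in\mathcal S_t)\le1/d$.
\end{lem}

Put $j_0=\lceil G_0/\Delta\rceil$, $t_j=C_2^j\log d$ and $T=t_{j_0}$. W.h.p., $\theta_0$ lies in $\U$ and in none of the sets $\mathcal S_{t_j}$ with $0\le j<j_0$. If $G(\theta(T))>G_*$, then $G$ drops by more than $\Delta$ on each interval $[t_j,t_{j+1}]$. The total drop then exceeds $G_0$, which is impossible.

So $G(\theta(T))\le G_*$, and the flow stays in $\Omega_0$ forever. By Proposition~\ref{prop:land}(a) and \eqref{eq:pl}, it converges, and $G(\theta(t))\le G_0e^{-c_0(t-T)}$ for all $t\ge0$. Finally, \eqref{eq:lower} gives $\|X(t)-\Xn\|_\F\le\sqrt{2G(\theta(t))}/\mu$. As $T=O(\log d)$, this proves \eqref{eq:exact}.

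\subsection{The plateau}

From here on take $\bar W=W_1(0)$ and $R=1$. Put $a=\alpha^{L-1}$ and $\Phi=W_1(0)\cdots W_{L-1}(0)$. Let $Q=\Phi(\Phi^\top\Phi)^{-1/2}$. Then $QQ^\top=\bar P$, and $\|\Phi-aQ\|\to0$ in probability by \eqref{eq:initfacts}. Define
\[
\B(Z)=\A(QZ)\quad(Z\in\R^{k\times d_2}),\qquad\tilde b=\A(\bar P^\perp\Xn).
\]
Given the initial hidden layers, $\B$ is an $m\times D$ matrix with independent $N(0,1/m)$ entries, and $\B$, $\tilde b$ and $W_L(0)$ are independent. Since $\mathbb E\|\bar P\Xn\|_\F^2=(k/d_1)\|\Xn\|_\F^2$, we have in probability
\begin{equation}\label{eq:overlap}
\|\bar P\Xn\|_\F\to0,\qquad|b-\tilde b|\to0,\qquad|\tilde b|\to\|\Xn\|_\F .
\end{equation}
Consider the linear flow
\begin{equation}\label{eq:frozen}
\dot Z=-a^2\B^*(\B Z-\tilde b),\qquad Z(0)=aW_L(0),
\end{equation}
and put $\tilde\theta(t)=(W_1(0),\dots,W_{L-1}(0),Z(t)/a)$.

\begin{lem}[\textsc{Frozen hidden layers}]\label{lem:frozen}
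Let $\rho<\infty$ and fix $T$. Uniformly in $t\le T$, both $|\theta(t)-\tilde\theta(t)|$ and $2G(\theta(t))-|\B Z(t)-\tilde b|^2$ tend to zero in probability.
\end{lem}

If $\rho<1$, the squared distance from $\tilde b$ to the range of $\B$ has the law of $\|\bar P^\perp\Xn\|_\F^2\,\chi^2_{m-D}/m$. It tends to $(1-\rho)\|\Xn\|_\F^2$, so Lemma~\ref{lem:frozen} gives \eqref{eq:plateau}. This completes part (i).

\subsection{The test error above the threshold}

Let $1<\rho<\infty$. W.h.p.\ all $m$ singular values of $\B$ lie in $[(\sqrt\rho-1)/2,\sqrt\rho+2]$. So $\|Z(t)-Z_\infty\|_\F\le Ce^{-ct}$, where
\[
Z_\infty=(I-\B^+\B)Z(0)+\B^+\tilde b .
\]
One constant $K$ therefore places the whole path $\tilde\theta$, and its limit $\tilde\theta_\infty$, in $\Omega_0$.

The derivative of $\A\circ X$ in the last layer at $\tilde\theta_\infty$ is $Y\mapsto\B(Q^\top\Phi Y)$. It differs from $a\B$ by $o_{\mathbb P}(1)$ in operator norm, and in particular $G(\tilde\theta_\infty)\to0$ in probability. By Lemma~\ref{lem:smooth}, the $m$ singular values of this derivative remain above a positive constant on a ball of constant radius about $\tilde\theta_\infty$. On that ball, $|\nabla G|^2\ge cG$.

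Let $\epsilon>0$ be small, and choose a fixed $T$ such that w.h.p.\ $|\tilde\theta(t)-\tilde\theta_\infty|\le\epsilon$ for all $t\ge T$. By Lemmas~\ref{lem:frozen} and~\ref{lem:smooth}, w.h.p.\ $|\theta(T)-\tilde\theta_\infty|\le2\epsilon$ and $G(\theta(T))\le C\epsilon^2$. By \eqref{eq:pl}, the flow travels at most $C\epsilon$ after time $T$ for as long as it stays in the ball. Hence it never leaves the ball. It converges, and $G$ decays exponentially. Taking one fixed $\epsilon$ gives $G(\theta(t))\le Ce^{-ct}$ for all $t\ge0$. Letting $\epsilon$ be arbitrary gives $\sup_{t\ge0}|\theta(t)-\tilde\theta(t)|\to0$, and therefore
\[
\sup_{t\ge0}\|X(t)-QZ(t)\|_\F\to0\qquad\text{in probability.}
\]

Now $|\langle QZ(t),\Xn\rangle|\le\|Z(t)\|_\F\|\bar P\Xn\|_\F$, so \eqref{eq:overlap} gives $\sup_t|\langle X(t),\Xn\rangle|\to0$. It follows that
\[
\|X(\infty)-\Xn\|_\F^2=\|\Xn\|_\F^2+\|(I-\B^+\B)Z(0)\|_\F^2+\tilde b^\top(\B\B^*)^{-1}\tilde b+o_{\mathbb P}(1).
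\]
The second term has the law of $a^2\beta_d^2\chi^2_{D-m}/D$, and tends to $a^2\beta^2(1-1/\rho)$. For the third, rotate $\tilde b$ to the first coordinate axis. The first diagonal entry of $(\B\B^*)^{-1}$ is the inverse squared distance from the first row of $\B$ to the span of the others. So this term has the law of $|\tilde b|^2m/\chi^2_{D-m+1}$, and tends to $\|\Xn\|_\F^2/(\rho-1)$. This proves \eqref{eq:law}.

If $\rho=\infty$, multiply $\A$ and $b$ by $\sqrt{m/D}$. This only slows time by the factor $m/D$, and it leaves $Z_\infty$ unchanged. For the rescaled operator, \eqref{eq:upper} and Lemmas~\ref{lem:smooth} and~\ref{lem:frozen} hold with the same proofs, and all $m$ singular values of $\B$ tend to one. The argument above then applies. \qed

\section{Proof of Lemma~\ref{lem:near}}

The matrices $W_l^\top W_l-W_{l+1}W_{l+1}^\top$ are constant along the flow, as differentiation shows \cite{ach,dhl}. By \eqref{eq:regular}, they are within $\alpha^2/(4L)$ of zero for $l<L-1$, and within $\alpha^2/(4L)$ of $\alpha^2I$ for $l=L-1$. The middle layers are square. Descending from $l=L-1$ therefore gives, at all times,
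\begin{equation}\label{eq:balance}
\alpha^2/2\le\sigma_{\min}(W_l)^2\le\|W_l\|^2\le2\alpha^2+\|W_L\|^2,\qquad l<L.
\end{equation}

On $\U$ we have \eqref{eq:regular} and $\|\bar P^\perp W_1\|_\F\le1$, so \eqref{eq:upper} bounds $G$ by a constant $G_0$. As long as $\|W_1-\bar W\|_\F\le R$, \eqref{eq:lower} and \eqref{eq:balance} give
\[
(\alpha/2)^{L-1}\|W_L\|_\F\le\|X\|_\F\le\|\Xn\|_\F+\sqrt{2G_0}/\mu .
\]
We can thus fix $K$, independently of $R$, so that the path lies in $\Omega_0$ for as long as $\|W_1-\bar W\|_\F\le R$.

Consider an interval $[t_1,t_2]$ on which the path lies in $\Omega_0$. The times with $|\nabla G|^2\le\delta$ contribute at most $\sqrt\delta\,(t_2-t_1)$ to its length. At the other times, Proposition~\ref{prop:land}(c) gives $|\nabla G|^2\ge\dist(G,\V)/(2C)$. Since $|\dot\theta_x|=-\dot G/|\nabla G|$, these times contribute at most
\[
\sqrt{2C}\sum_{v\in\V}\int_{G(\theta_x(t_2))}^{G(\theta_x(t_1))}\frac{\mathrm du}{\sqrt{|u-v|}}\le C_1\sqrt{G(\theta_x(t_1))-G(\theta_x(t_2))}.
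\]
This proves \eqref{eq:length} up to the first exit from $\Omega_0$, with $C_1$ independent of $R$.

Now set $R=C_1\sqrt{G_0}+2\sqrt{G_*/c_0}+2$. Since $\sqrt\delta\,T\to0$, inequality \eqref{eq:length} gives $\|W_1-\bar W\|_\F\le C_1\sqrt{G_0}+1$ up to the earlier of $T$ and the exit time. So there is no exit by time $T$. If $G(\theta_x(T))\le G_*$, then by Proposition~\ref{prop:land}(a) and \eqref{eq:pl} the further length in $\Omega_0$ is at most $2\sqrt{G_*/c_0}$. So there is no exit at all. \qed

\section{Proof of Lemma~\ref{lem:escape}}

Put $\ell=\gamma/(8\Lambda)$. Choose $0<\Delta\le\gamma^2$ with $C_1\sqrt\Delta\le\ell/2$, and define $C_2$ by $\gamma(C_2-1)/2=4\Lambda+9$. By Lemma~\ref{lem:near}, all paths from $\U$ stay in $\Omega_0$ until time $C_2t$.

Let $x\in\mathcal S_t$. By \eqref{eq:length}, its path has length at most $\ell$ on $[t,C_2t]$. At some time in $[t,t+1]$ we have $|\nabla G|^2\le\Delta\le\gamma^2$, and $G>G_*$ there. Proposition~\ref{prop:land}(b) and Lemma~\ref{lem:smooth} give
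\begin{equation}\label{eq:neg}
\lambda_{\min}\big(\nabla^2G(\theta_x(t))\big)\le-\gamma+\Lambda\ell .
\end{equation}

Partition $\R^N$ into cubes of diameter $h=e^{-(3\Lambda+5)t}$. Fix a cube $\mathcal C$ and a point $x\in\mathcal C\cap\mathcal S_t$. Let $v$ be a unit eigenvector for the eigenvalue in \eqref{eq:neg}. The Jacobian $J(u)=\partial\theta_x(u)/\partial x$ solves $\dot J=-\nabla^2G(\theta_x)J$, so $\|J(u)^{\pm1}\|\le e^{\Lambda u}$. Let $p$ be the unit vector in the direction of $J(t)^{-1}v$. We show that $\mathcal C\cap\mathcal S_t$ is thin in the direction $p$.

Take $x',x''\in\mathcal C\cap\mathcal S_t$ with $x'-x''=sp$ and $s>0$. The difference $z=\theta_{x'}-\theta_{x''}$ never vanishes and satisfies
\[
\dot z=-\mathcal H(u)z,\qquad\mathcal H(u)=\int_0^1\nabla^2G\big(\theta_{x''}(u)+\lambda z(u)\big)\,\mathrm d\lambda .
\]
The three paths lie in the convex set $\Omega$, so their mutual distances at time $u$ are at most $he^{\Lambda u}$. Hence $\|\mathcal H(u)-\nabla^2G(\theta_x(u))\|\le\Lambda he^{\Lambda u}$. Duhamel's formula gives
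\[
|z(t)-sJ(t)p|\le\int_0^te^{\Lambda(t-u)}\,\Lambda he^{\Lambda u}\,se^{\Lambda u}\,\mathrm du\le she^{2\Lambda t}.
\]
The vector $sJ(t)p$ is a positive multiple of $v$, with norm at least $se^{-\Lambda t}$. The relative error is therefore at most $he^{3\Lambda t}\le d^{-5}$. So $|z(t)|\ge se^{-\Lambda t}/2$, and the Rayleigh quotient $q=\langle z,\mathcal Hz\rangle/|z|^2$ satisfies $q(t)\le-\gamma+\Lambda\ell+o(1)$.

Differentiating,
\[
\dot q=\frac{\langle z,\dot{\mathcal H}z\rangle-2|(\mathcal H-q)z|^2}{|z|^2}\le\|\dot{\mathcal H}\|\le\frac\Lambda2\big(|\dot\theta_{x'}|+|\dot\theta_{x''}|\big).
\]
Both paths have length at most $\ell$ on $[t,C_2t]$. On that interval, therefore, $q\le-\gamma+2\Lambda\ell+o(1)\le-\gamma/2$. The derivative of $\log|z|$ is $-q$, so
\[
\tfrac12se^{-\Lambda t}e^{\gamma(C_2-1)t/2}\le|z(C_2t)|\le he^{\Lambda t}+2\ell\le\tfrac12 .
\]
By the choice of $C_2$, this says $s\le e^{-(3\Lambda+9)t}\le hd^{-4}$.

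Every line parallel to $p$ thus meets $\mathcal C\cap\mathcal S_t$ in a set of diameter at most $hd^{-4}$. The cube has side $h/\sqrt N$, and its projection onto $p^\perp$ has volume at most $\sqrt N(h/\sqrt N)^{N-1}$. By Fubini's theorem, $\mathcal S_t$ occupies at most a fraction $Nd^{-4}$ of $\mathcal C$.

The cube lies within distance one of $\bar\theta$, where the logarithm of the density of $\theta_0$ is $d^4$-Lipschitz. As $h\le d^{-5}$, this density varies by a factor of at most two on $\mathcal C$. Summing over cubes gives $\mathbb P_\xi(\theta_0\in\mathcal S_t)\le2Nd^{-4}\le1/d$. \qed

\section{Proof of Lemma~\ref{lem:frozen}}

In this proof, constants may depend on $T$. W.h.p.\ $\|\B\|$, $|\tilde b|$ and $\|Z(0)\|_\F$ are bounded by a constant. The residual of \eqref{eq:frozen} does not increase, so $\|\dot Z\|_\F$ and $\|Z\|_\F$ are bounded on $[0,T]$. Choose $K$ so that w.h.p.\ $\tilde\theta(t)\in\Omega_0$ on this interval.

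For an orthogonal transformation $O$ of $\R^{k\times d_2}\cong\R^D$, the substitution $(\B,Z(0))\mapsto(\B O^{-1},OZ(0))$ preserves the joint law with $\tilde b$ and sends $Z(t)$ to $OZ(t)$. Hence the law of $Z(t)$ is rotationally invariant. For each fixed $t$, its spectral norm therefore satisfies
\[
\|Z(t)\|=\|Z(t)\|_\F\cdot O_{\mathbb P}\big(k^{-1/2}+d_2^{-1/2}\big)=o_{\mathbb P}(1).
\]
Since $Z$ is Lipschitz in $t$, this holds uniformly on $[0,T]$.

Let $\zeta$ be a unit direction whose last block is zero. Then $\Der X(\tilde\theta)[\zeta]$ is a sum of $L-1$ products, each of which contains a block of $\zeta$ and ends with $Z/a$. Its Frobenius norm is at most $C\|Z\|$, and its nuclear norm is at most $C\|Z\|_\F$. By \eqref{eq:upper}, the hidden-layer part of $\nabla G(\tilde\theta)$ has norm at most $C(\|Z\|+\sqrt{d/m})=o_{\mathbb P}(1)$.

The last block of $\nabla G(\tilde\theta)$ is $\B_\Phi^*(\B_\Phi(Z/a)-b)$, where $\B_\Phi(Y)=\B(Q^\top\Phi Y)$. Both $\|\B_\Phi-a\B\|$ and $|b-\tilde b|$ tend to zero in probability. So this block equals $-\dot Z/a+o_{\mathbb P}(1)$, and $2G(\tilde\theta)=|\B Z-\tilde b|^2+o_{\mathbb P}(1)$. Altogether,
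\[
\sup_{t\le T}\Big|\frac{\mathrm d\tilde\theta}{\mathrm dt}+\nabla G(\tilde\theta)\Big|=o_{\mathbb P}(1).
\]
While $|\theta-\tilde\theta|\le1$, both paths lie in $\Omega$, where $\nabla G$ is $\Lambda$-Lipschitz. They start at the same point, so Gr\"onwall's inequality gives $\sup_{t\le T}|\theta(t)-\tilde\theta(t)|=o_{\mathbb P}(1)$. The statement about $G$ follows because $G$ is Lipschitz on $\Omega$. \qed

\section{Proof of Corollary~\ref{cor:restart}}

Draw the initializations of all runs in advance, independently of $\A$. Run $j$ has ratio $\rho_j=2^{-j}\rho$. Let $j_1$ be the first index with $\rho_{j_1}<1/4$. Runs $0,\dots,j_1$ satisfy Assumption~\ref{ass:key}, and we may take a union bound over them. By \eqref{eq:plateau} and $|b|\to\|\Xn\|_\F$, run $j_1$ is w.h.p.\ not rejected. By Theorem~\ref{thm:main}(i), each of these runs with $\rho_j<1$ w.h.p.\ converges to $\Xn$. It remains to show that runs with $\rho_j\ge1$ are w.h.p.\ rejected.

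The flow \eqref{eq:frozen} is a gradient flow of a convex function. For every $Z'$ it therefore satisfies
\[
|\B Z(t)-\tilde b|^2\le|\B Z'-\tilde b|^2+\frac{\|Z'-Z(0)\|_\F^2}{a^2t}.
\]
Take $Z'=\B^*\tilde b/(1+\rho_j)$. Rotating $\tilde b$ to a coordinate axis shows that, in probability,
\[
\|\B^*\tilde b\|_\F^2/|\tilde b|^2\to\rho_j,\qquad|\B\B^*\tilde b|^2/|\tilde b|^2\to\rho_j^2+\rho_j .
\]
Also $Z(0)\to0$, because $\beta=0$. At $t_0=2/a^2$, Lemma~\ref{lem:frozen} gives
\[
\frac{|\A(X(t_0))-b|^2}{|b|^2}\le\frac1{1+\rho_j}+\frac{\rho_j}{2(1+\rho_j)^2}+o_{\mathbb P}(1)\le\frac58+o_{\mathbb P}(1).
\]
This is below $3/4$ w.h.p., so the run is rejected. \qed

\end{document}
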